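# ON THE DISTANCE BETWEEN CAUCHY TRAJECTORIES AND CENTRAL PATHS IN CONVEX SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

For a linear objective, the Cauchy trajectory of a Hessian metric is a central path. For a nonlinear convex objective $f$ this fails in general. We show that the two curves stay close when the Bregman distance of $f$ is quasi-symmetric, that is, when $D_f(X,Y)\le K D_f(Y,X)$ on the whole space. Every convex polynomial of degree $d$ has this property with $K\le d^2$. Our basic inequality holds for a large class of spectral penalty and barrier functions. For the logarithmic barrier on a compact feasible set of $n\times n$ matrices, starting from the analytic center, it gives a Riemannian distance $O(\sqrt n\log(2+K))$ and an objective error $O((1+K)n/t)$ at every time $t$, with absolute constants. Both orders are sharp for $n\ge4$ and large $K$. Under step size conditions, the upper bounds extend to proximal and gradient sequences. Conversely, let $n\ge6$ and consider the objectives generated from a family of convex functions by positive combinations, affine substitutions and linear terms. A uniform bound of either kind holds for them only if the family is uniformly quasi-symmetric.

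*Keywords:* semidefinite programming, central paths, Cauchy trajectories, Bregman distances, mirror descent, doubling measures

*Classification:* 90C22, 90C25, 90C51

## 1. INTRODUCTION

A penalty or barrier function $\Psi$ attaches two curves to a convex semidefinite program with objective $f$. The central path consists of the minimizers of $tf+\Psi$, and interior-point algorithms are designed to follow it. The Cauchy trajectory is the steepest descent curve of $f$ in the metric $\nabla^2\Psi$, and it is the continuous model of affine scaling, mirror descent and generalized proximal methods. For the logarithmic barrier, the central path has objective error at most $n/t$, whatever the data. One would like to know whether the Cauchy trajectory, which is never recentered, shares this guarantee.

For linear objectives it does, because the two curves coincide when they have the same origin. This goes back to Bayer and Lagarias [5]. It was proved for general barriers by Iusem, Svaiter and da Cruz Neto [11], and for semidefinite programming (SDP) by Cruz Neto et al. [8]. A counterexample in [11] shows that the identity fails for nonlinear objectives. López and Ramírez [12] constructed both curves for convex SDP and pointed to this counterexample as the obstacle to relating them.

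Several partial substitutes are known. Alvarez, Bolte and Brahic [2] bound the objective error by the Bregman distance from a solution to the starting point, divided by $t$. For a barrier, this distance is infinite when the solution lies on the boundary. Comparison with interior points gives bounds of order $\log t/t$; see Lu, Freund and Nesterov [13]. De Marchi, Malitsky and Taylor [9] recently showed that this order is tight for the proximal method with logarithmic barriers and general convex objectives. On the orthant, Qian and Liao [15] proved convergence of the affine scaling trajectory for analytic objectives. Comparisons of descent paths with regularization paths also appear in statistics, under strong convexity [17] or for Euclidean least squares [1]. We know of no earlier bound on the distance between the two curves, for nonlinear objectives and a barrier, that is uniform in time and in the data.

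The aim of this paper is to prove such a bound and to determine when it exists. The relevant quantity is the least constant $K=K(f)$ with $D_f(X,Y)\le KD_f(Y,X)$. Let $X_t$ be the central path and $Z(t)$ the Cauchy trajectory with the same origin. For every $\Psi$ in the class of [12] and every $f$ with $0<K<\infty$, we prove
$$D_\Psi(X_t,Z(t))\le\int_0^t (s/t)^{1/K}\,\big[f(X_s)-f(X_{(1+K)s})\big]\,ds .$$
The right-hand side involves only the central path. For the logarithmic barrier on a compact feasible set, starting from the analytic center, it is at most $Kn$. This removes the factor $\log t$ from the error bound for all convex polynomials, among other objectives. We also prove a converse. For example, fix $n\ge6$ and a convex $C^2$ scalar loss $\ell$. In the same setting, the objectives built from $\ell$ have trajectories uniformly close to their central paths if and only if $\ell''(s)\,ds$ is a doubling measure.

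Some of our tools are classical. Identity (7) below is the usual Lyapunov identity [2, 7]. The use of the averaged gradient as a dual variable is familiar from [3, 14]. The number $1/K$ is the symmetry coefficient of Bauschke, Bolte and Teboulle [4], who apply it to the kernel rather than to the objective. Its relation with doubling is known from the theory of the Monge–Ampère equation [10]. The new step is to keep the term of (7) that is normally discarded, and to minimize it over the whole space.

Section 2 contains the setting and the basic facts on quasi-symmetric functions. Section 3 proves the comparison inequality and its consequences for trajectories and sequences. Section 4 proves sharpness and the converse, and closes with examples.

## 2. PRELIMINARIES

### 2.1. Notation

We write $\mathcal S^n$ for the real symmetric matrices of order $n$, with $\langle X,Y\rangle=\operatorname{tr}(XY)$, and $\mathcal S^n_+$, $\mathcal S^n_{++}$ for the positive semidefinite and positive definite cones. If a convex function $g$ is differentiable at $Y$, its Bregman distance is
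$$D_g(X,Y)=g(X)-g(Y)-\langle\nabla g(Y),X-Y\rangle .$$

### 2.2. The problem, its central paths and its Cauchy trajectories

We consider
$$(P)\qquad f^*=\min\{f(X):X\in\mathcal F\},\qquad \mathcal F=\{X\in\mathcal S^n_+:\mathcal AX=b\},$$
where $f:\mathcal S^n\to\mathbb R$ is convex and $C^2$, and $\mathcal A$ is linear and onto. We always assume that the optimal set is nonempty and compact, and that $\mathcal F^0=\mathcal F\cap\mathcal S^n_{++}$ is nonempty. The dual problem is to maximize, over $S\succeq0$ and $y$, the function
$$p(S,y)=b^\top y+\inf_{X\in\mathcal S^n}\{f(X)-\langle X,S+\mathcal A^*y\rangle\}.$$

Our kernels are those of [12]. Thus $\upsilon$ is closed and convex, with $(0,\infty)\subset\operatorname{dom}\upsilon\subset[0,\infty)$. It is $C^3$ with $\upsilon''>0$ on $(0,\infty)$, and $\upsilon'(0^+)=-\infty$. If $\upsilon(0)=\infty$, it is nonincreasing and $\upsilon'(\infty)=0$. If $\upsilon(0)<\infty$, it has bounded sublevel sets.

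The function $\Psi(X)=\operatorname{tr}\upsilon(X)$ is essentially smooth and has positive definite Hessian on $\mathcal S^n_{++}$ [12, Proposition 2.4]. This Hessian makes $\mathcal F^0$ a Riemannian manifold. We denote its norms by $\|\cdot\|_X$ and its distance by $\operatorname{dist}$.

Fix $Z^0\in\mathcal F^0$, and let $\Gamma=\{X\in\mathcal F:f(X)\le f(Z^0)\}$, a compact convex set. The *Cauchy trajectory* is the curve in $\mathcal F^0$ satisfying
$$\frac{d}{dt}\nabla\Psi(Z(t))+\nabla f(Z(t))\in\operatorname{Im}\mathcal A^*,\qquad Z(0)=Z^0. \tag{1}$$
It exists for all $t\ge0$ by [12, Theorem 4.2]. Since $\frac d{dt}f(Z)=-\|Z'\|_Z^2$, it stays in $\Gamma$.

Put
$$h=D_\Psi(\cdot,Z^0),\qquad \Phi_t=tf+h,\qquad V(t)=\min_{\mathcal F}\Phi_t .$$
The function $h$ is essentially smooth and has compact sublevel sets. Hence the minimum is attained at a unique point $X_t\in\mathcal F^0$, characterized by
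$$t\nabla f(X_t)+\nabla h(X_t)\in\operatorname{Im}\mathcal A^*. \tag{2}$$
We call $t\mapsto X_t$ the *central path* issued from $Z^0$. When $\nabla\Psi(Z^0)\in\operatorname{Im}\mathcal A^*$, it is the primal central path of [12] with parameter $\mu=1/t$.

We have $tf^*\le tf(X_t)\le V(t)\le tf(Z^0)$, so $X_t\in\Gamma$. The function $V$ is concave with supergradient $f(X_t)$ at $t$. Therefore $f(X_t)$ is nonincreasing, and
$$V(t)=\int_0^tf(X_s)\,ds. \tag{3}$$

### 2.3. Quasi-symmetric objective functions

**Definition 2.1.** For a convex $C^2$ function $g$ on a Euclidean space, $K(g)$ is the least $K\in[0,\infty)$ such that $D_g(X,Y)\le KD_g(Y,X)$ for all $X,Y$. If there is none, $K(g)=\infty$. We call $g$ *quasi-symmetric* if $K(g)<\infty$.

Let $\varrho$ be the second derivative of $s\mapsto g(Y+s(X-Y))$. Taylor's formula gives
$$D_g(X,Y)=\int_0^1(1-s)\varrho(s)\,ds,\qquad D_g(Y,X)=\int_0^1s\varrho(s)\,ds. \tag{4}$$
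Thus $K(g)\le K$ means that, on every oriented segment,
$$\int_0^1s\varrho(s)\,ds\ge\frac1{K+1}\int_0^1\varrho(s)\,ds. \tag{5}$$

**Proposition 2.2.**

(i) The condition $K(g)\le K$ is preserved by positive combinations, affine substitutions and the addition of affine functions.

(ii) A convex quadratic has $K(g)\le1$. A convex polynomial of degree $d$ has $K(g)\le d^2$.

(iii) For the Euclidean norm and $r\ge2$, we have $K(|\cdot|^r)\le2r$.

(iv) A convex $C^2$ function $\ell$ on $\mathbb R$ is quasi-symmetric if and only if $\ell''(s)\,ds$ is *doubling*, that is, each half of any bounded interval carries at least a fixed positive fraction of the mass of that interval.

*Proof.* Part (i) is immediate.

(ii) For a quadratic, $\varrho$ is constant. A convex polynomial that is not affine has even degree $d$. The Gauss–Legendre rule on $[0,1]$ with $d/2$ nodes $s_i$ has positive weights and computes both integrals in (4) exactly. Hence
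$$K(g)\le\max_i\frac{1-s_i}{s_i}=\cot^2(\vartheta/2),$$
where $\cos\vartheta$ is the largest zero of the Legendre polynomial of degree $d/2$. Bruns' inequality [18, Theorem 6.21.2] gives $\vartheta>\pi/(d+1)$. So $K(g)\le4(d+1)^2/\pi^2\le d^2$.

(iii) For fixed $|X|$ and $|Y|$, both Bregman distances are affine in $\langle X,Y\rangle$. It therefore suffices to treat collinear points. By scaling and symmetry, we must locate the barycenter of the density $|s|^{r-2}$ on $[a,1]$, where $-1\le a<1$.

The barycenter is not to the left of the midpoint. If $a\ge0$, the density is $(s-a)^{r-2}$ times a nonincreasing function, so the barycenter is at distance at least $(1-a)/r$ from $1$. If $a<0$, comparison with $a=0$ shows that this distance is at least $1/r\ge(1-a)/(2r)$. Now apply (5).

(iv) Doubling clearly implies (5) for some $K$. Conversely, assume (5) and put $\beta=1/(2K+2)$. Then
$$2\beta\int_0^1\varrho\le\beta\int_0^1\varrho+\int_\beta^1\varrho.$$
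So removing the fraction $\beta$ of an interval at either end leaves at least the fraction $\beta$ of its mass. A fixed number of such removals leaves an interval inside any prescribed half. □

Our estimates need only the following hypothesis, in which $K>0$.

**(Q$_K$)** There is a set $\mathcal W$ with $\Gamma\subset\mathcal W\subset\mathcal S^n$ such that $\nabla f(\mathcal W)\supset\operatorname{conv}\nabla f(\Gamma)$ and $D_f(X,Y)\le KD_f(Y,X)$ for all $X,Y\in\mathcal W$.

**Proposition 2.3.**

(i) If $K(f)\le K$, then (Q$_K$) holds with $\mathcal W=\mathcal S^n$.

(ii) If $f$ is convex and real analytic on $\mathcal S^n$, then (Q$_K$) holds for some $K$ depending on $f$ and $\Gamma$.

*Proof.* Let $g=D_f(\cdot,0)\ge0$, and let $L=g^{-1}(0)$, a convex set. Note that $D_g=D_f$. We shall use the fact that a finite convex function that is constant on a line is constant on every parallel line.

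(i) Since $\langle\nabla g(X),X\rangle=g(X)+D_f(0,X)$, we have
$$(1+1/K)\,g(X)\le\langle\nabla g(X),X\rangle\le(1+K)\,g(X).$$
The second inequality shows that $L$ is a cone. If $X\in L$ and $s>0$, then $D_g(-X,sX)=g(-X)$, while $D_g(sX,-X)\ge s\,g(-X)$. Taking $s>K$ gives $-X\in L$. So $L$ is a subspace, and $g$ is constant along it.

By the first inequality, $g$ grows superlinearly on $L^\perp$. Hence $\nabla f(\mathcal S^n)=\nabla f(0)+L^\perp$, which is convex.

(ii) If $g$ is affine on a segment, it is affine on the whole line by analyticity, and hence constant there. So $L$ is again a subspace along which $g$ is constant, and $g$ is strictly convex on $L^\perp$. By [16, Theorem 26.5], $\nabla g$ maps $L^\perp$ homeomorphically onto an open convex subset of $L^\perp$. The two inclusions in (Q$_K$) therefore hold with $\mathcal W=B+L$, where $B$ is a large closed ball of $L^\perp$.

It remains to prove (5) on the segments of $B$. We use a finite-type argument in the spirit of [6]. Suppose that the ratio $\int s\varrho/\int\varrho$ tends to zero along segments $[Y_k,Y_k+r_kN_k]$ with $|N_k|=1$. We may assume that $(Y_k,r_k,N_k)\to(Y,r,N)$. Put
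$$\varrho_k(s)=\langle\nabla^2g(Y_k+sr_kN_k)N_k,N_k\rangle .$$
If $r>0$, these functions converge uniformly on $[0,1]$ to a nonzero function. If $r=0$, let $j<\infty$ be the order of vanishing at $0$ of $s\mapsto\langle\nabla^2g(Y+sN)N,N\rangle$. The Taylor polynomial of degree $j$ of $\varrho_k$ has norm at least a positive constant times $r_k^j$, and the remainder is $O(r_k^{j+1})$.

In both cases, a subsequence of $\varrho_k/\max_{[0,1]}\varrho_k$ converges uniformly to a continuous, nonnegative, nonzero function. The ratio then has a positive limit, a contradiction. □

## 3. COMPARISON OF CAUCHY TRAJECTORIES WITH CENTRAL PATHS

### 3.1. An inequality for all kernels

**Theorem 3.1.** Let $\upsilon$ be any kernel of Section 2.2, and assume (Q$_K$). Then, for all $t>0$,
$$D_\Psi(X_t,Z(t))\le\int_0^t (s/t)^{1/K}\,\big[f(X_s)-f(X_{(1+K)s})\big]\,ds. \tag{6}$$

*Proof.* For $Y\in\mathcal F^0$, relation (1) gives
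$$\frac d{dt}D_\Psi(Y,Z)=\langle\nabla f(Z),Y-Z\rangle=f(Y)-f(Z)-D_f(Y,Z).$$
Integrating, we obtain
$$\Phi_t(Y)=\int_0^tf(Z(s))\,ds+D_\Psi(Y,Z(t))+M_t(Y),\qquad M_t(Y):=\int_0^tD_f(Y,Z(s))\,ds. \tag{7}$$

The function $M_t$ is defined on all of $\mathcal S^n$ and differs from $tf$ by an affine function. Its gradient is $t(\nabla f-G(t))$, where
$$G(t)=\frac1t\int_0^t\nabla f(Z(s))\,ds\in\operatorname{conv}\nabla f(\Gamma).$$
Choose $W(t)\in\mathcal W$ with $\nabla f(W(t))=G(t)$. This point need not be feasible. It minimizes $M_t$, and
$$M_t=H(t)+tD_f(\cdot,W(t)),\qquad H(t):=\min_{\mathcal S^n}M_t\ge0.$$
Set
$$U(t)=\int_0^tf(Z(s))\,ds+H(t),\qquad E(t)=V(t)-U(t).$$
Then (7) becomes
$$\Phi_t(Y)=U(t)+D_\Psi(Y,Z(t))+tD_f(Y,W(t)). \tag{8}$$
Taking $Y=X_t$ gives $D_\Psi(X_t,Z(t))\le E(t)$. We shall bound $E(t)$ by the right-hand side of (6).

For $s<t$,
$$H(t)-H(s)\ge M_t(W(t))-M_s(W(t))=\int_s^tD_f(W(t),Z(r))\,dr .$$
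So $H$ is nondecreasing, and at every point of differentiability
$$KH'(t)\ge KD_f(W(t),Z(t))\ge D_f(Z(t),W(t)).$$
Write $\hat t=(1+K)t$. Using (8) with $Y=Z(t)$, we find, for almost every $t$,
$$\begin{aligned}U(t)+KtU'(t)&\ge U(t)+Ktf(Z(t))+tD_f(Z(t),W(t))\\&=\Phi_{\hat t}(Z(t))\ \ge\ \Phi_{\hat t}(X_{\hat t})\ \ge\ V(t)+Ktf(X_{\hat t}).\end{aligned}$$
Together with (3), this says that
$$\big(t^{1/K}E(t)\big)'\le t^{1/K}\big[f(X_t)-f(X_{\hat t})\big]\quad\text{for almost every }t.$$

The function $t^{1/K}E(t)$ is a locally absolutely continuous function minus the nondecreasing function $t^{1/K}H(t)$. Its increments are therefore at most the integrals of its derivative. Moreover, $0\le E(t)\le t(f(Z^0)-f^*)$, so it tends to $0$ as $t\to0$. Integration gives the claimed bound on $E(t)$. □

If $f$ is affine, (Q$_K$) holds for every $K>0$. Letting $K\to0$ in (6) recovers the identity $Z(t)=X_t$ of [8, 11].

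**Corollary 3.2.** Assume (Q$_K$) and $\upsilon(0)<\infty$. Then $D_\Psi(X_t,Z(t))\to0$ and $X_t-Z(t)\to0$ as $t\to\infty$.

*Proof.* By optimality of $X_s$, for $s'>s$ we have
$$0\le s[f(X_s)-f(X_{s'})]\le h(X_{s'})-h(X_s).$$
So $h(X_s)$ is nondecreasing. It is bounded by the value of $h$ at any solution of $(P)$. Hence $s[f(X_s)-f(X_{(1+K)s})]$ is bounded and tends to zero, and the right-hand side of (6) tends to zero.

Finally, $D_\Psi(X,Z)\ge\Psi(X)+\Psi(Z)-2\Psi(\frac{X+Z}2)$, and $\Psi$ is continuous and strictly convex on the compact set $\Gamma$. □

### 3.2. The logarithmic barrier

**From now on, $\Psi=-\log\det$ and $\mathcal F$ is compact.** Put
$$\nu=n+\max_{X,Y\in\mathcal F}\langle(Z^0)^{-1},Y-X\rangle .$$
We call the problem *centered* if $Z^0$ is the analytic center of $\mathcal F$, that is, if $(Z^0)^{-1}\in\operatorname{Im}\mathcal A^*$. In that case $\nu=n$.

Since $\nabla h(X)=(Z^0)^{-1}-X^{-1}$, we have
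$$\langle\nabla h(X),Y-X\rangle\le\nu\qquad(X\in\mathcal F^0,\ Y\in\mathcal F). \tag{9}$$
By (2) and convexity of $f$, it follows that
$$f(X_t)-f^*\le\nu/t. \tag{10}$$
For a centered problem, the same argument gives
$$\operatorname{tr}(X_t^{-1}Y)\le n+t\,(f(Y)-f(X_t))\qquad(Y\in\mathcal F). \tag{11}$$

**Lemma 3.3.** Consider a centered problem. Let $c\ge1$, $t>0$ and $Z\in\mathcal F^0$ satisfy
$$D_\Psi(X_t,Z)\le(c-1-\log c)\,n,\qquad f(Z)-f^*\le cn/t.$$
Then
$$\operatorname{tr}(Z^{-1}X_t)\le cn,\qquad\operatorname{tr}(X_t^{-1}Z)\le(c+1)n,\qquad\operatorname{dist}(X_t,Z)\le\sqrt n\,(4+2\log c). \tag{12}$$

*Proof.* Let $\lambda_i$ be the eigenvalues of $Z^{-1}X_t$. Then $D_\Psi(X_t,Z)=\sum_i(\lambda_i-1-\log\lambda_i)$, and Jensen's inequality gives the first bound. The second follows from (11). Consequently $\sum_i(\lambda_i-1)^2/\lambda_i\le2cn$.

The segment $s\mapsto(1-s)Z+sX_t$ lies in $\mathcal F^0$. With $u=\min(s,1-s)$, its squared speed is
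$$\sum_i\frac{(\lambda_i-1)^2}{(1-s+s\lambda_i)^2}\le\min\Big(\frac{cn}u,\frac n{u^2}\Big).$$
Here we used $(1-s+s\lambda)^2\ge4s(1-s)\lambda\ge2u\lambda$ and $1-s+s\lambda\ge u|\lambda-1|$. The length of the segment is thus at most
$$2\sqrt n\int_0^1\min\big(\sqrt{c/u},\,1/u\big)\,du=\sqrt n\,(4+2\log c).\qquad\square$$

Let $c_K>1$ be the solution of $c-\log c=1+K$. We have $c_K\le2(1+K)$ and $c_1<3.15$.

**Theorem 3.4.** Let $\Psi=-\log\det$, let $\mathcal F$ be compact, and assume (Q$_K$). The following statements hold for all $t>0$.

(i) $D_\Psi(X_t,Z(t))\le K\nu$ and $f(Z(t))-f^*\le c_K\nu/t$.

(ii) The Riemannian length of $Z$ on $[t,2t]$ is at most $\sqrt{c_K\nu}$.

(iii) If the problem is centered, then (12) holds with $Z=Z(t)$ and $c=c_K$.

(iv) If the problem is centered, there is $y(t)$ such that $S(t)=Z(t)^{-1}/t$ satisfies $p(S(t),y(t))\ge f^*-c_Kn/t$.

*Proof.* We keep the notation of the proof of Theorem 3.1. By that proof and (10),
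$$0\le E(t)\le\nu\int_0^t(s/t)^{1/K}\,\frac{ds}s=K\nu.$$
This proves the first bound in (i). Since $H$ is nondecreasing, for $s<t$ we have
$$\int_s^t[f(Z(r))-f(X_r)]\,dr\le E(s)-E(t)\le K\nu .$$
By (10) and the monotonicity of $f(Z(\cdot))$,
$$(t-s)\,(f(Z(t))-f^*)\le K\nu+\nu\log(t/s).$$
For $s=t/c_K$ the right-hand side equals $(c_K-1)\nu$. This completes (i).

Part (ii) follows from (i), the inequality $\int_t^{2t}\|Z'\|_Z^2\le f(Z(t))-f^*$ and the Cauchy–Schwarz inequality. Part (iii) follows from (i) and Lemma 3.3.

For (iv), integration of (1) gives $y(t)$ with $S(t)+\mathcal A^*y(t)=G(t)$. The infimum defining $p$ is then attained at $W(t)$, and $b^\top y=\langle G,Z\rangle-n/t$. By (8),
$$\begin{aligned}t\,p(S,y)&=tf(Z)-tD_f(Z,W)-n=U-h(Z)-n\\&=tf(X_t)-E-\log\det(Z^{-1}X_t)-n.\end{aligned}$$
By (iii) and the arithmetic–geometric mean inequality, $\log\det(Z^{-1}X_t)\le n\log c_K$. Hence $t\,p(S,y)\ge tf^*-n(K+\log c_K+1)=tf^*-c_Kn$. □

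**Corollary 3.5.** For a centered problem whose objective is a convex polynomial of degree at most $d$, where $d\ge2$, and for all $t>0$,
$$\operatorname{dist}(X_t,Z(t))\le\sqrt n\,\big(4+2\log(2d^2+2)\big),\qquad f(Z(t))-f^*\le(2d^2+2)\,n/t .$$
For a centered problem whose objective is convex and real analytic on $\mathcal S^n$, the distance is bounded and the error is $O(1/t)$, with constants depending on the problem.

*Proof.* Combine Theorem 3.4 with Propositions 2.2 and 2.3. □

### 3.3. Proximal and gradient sequences

Given steps $\alpha_k>0$, put $t_k=\alpha_1+\dots+\alpha_k$ and $Z_0=Z^0$. Define $Z_k\in\mathcal F^0$ by
$$\nabla\Psi(Z_k)-\nabla\Psi(Z_{k-1})+\alpha_k\nabla f(\hat Z_k)\in\operatorname{Im}\mathcal A^*.$$
The choice $\hat Z_k=Z_k$ gives the generalized proximal point method. The choice $\hat Z_k=Z_{k-1}$ gives the Bregman gradient method, or mirror descent. Both are well defined because $\mathcal F$ is compact. For the gradient method we impose the usual relative smoothness condition [4, 13]:
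$$\alpha_kD_f(Y,Z)\le D_\Psi(Y,Z)\qquad(Y,Z\in\mathcal F^0,\ k\ge1). \tag{13}$$

**Theorem 3.6.** Let $\Psi=-\log\det$, let $\mathcal F$ be compact, and assume (Q$_K$). Suppose that $t_k\le2t_{k-1}$ for $k\ge2$, and that (13) holds in the case of the gradient method. Then both methods satisfy
$$D_\Psi(X_{t_k},Z_k)\le2(K+1)\nu\qquad(k\ge1).$$
Whenever $t_k\ge2t_1$, they also satisfy
$$f(Z_k)-f^*\le(4K+7)\,\nu/t_k,$$
and, if the problem is centered, (12) holds with $t=t_k$, $Z=Z_k$ and $c=4K+7$.

*Proof.* Let $e_k=D_\Psi(Z_k,Z_{k-1})-\alpha_kD_f(Z_k,\hat Z_k)$, which is nonnegative for both methods. The three-point identity [7] gives, for $Y\in\mathcal F^0$,
$$\alpha_kf(Y)+D_\Psi(Y,Z_{k-1})=\alpha_kf(Z_k)+e_k+\alpha_kD_f(Y,\hat Z_k)+D_\Psi(Y,Z_k).$$
Taking $Y=Z_{k-1}$ shows that $f(Z_k)$ is nonincreasing, so $Z_k\in\Gamma$.

Put $M_k=\sum_{j\le k}\alpha_jD_f(\cdot,\hat Z_j)$. As before, $M_k=H_k+t_kD_f(\cdot,W_k)$ with $W_k\in\mathcal W$ and $H_k=\min M_k\ge0$. Let
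$$E_k=V(t_k)-\sum_{j\le k}\big(\alpha_jf(Z_j)+e_j\big)-H_k .$$
Sum the three-point identity, and take first $Y=X_{t_k}$ and then $Y=Z_k$. This gives
$$D_\Psi(X_{t_k},Z_k)\le E_k\le M_k(Z_k)-H_k. \tag{14}$$

For $k\ge2$, write $\tau_k=\alpha_k/t_k\le1/2$ and $\Delta_k=H_k-H_{k-1}$. By (3) and (10),
$$E_k-E_{k-1}+\alpha_k(f(Z_k)-f^*)+\Delta_k\le\nu\log(t_k/t_{k-1})\le2\nu\tau_k. \tag{15}$$
Quasi-symmetry gives
$$\Delta_k\ge\alpha_kD_f(W_k,\hat Z_k)\ge\frac{\tau_k}K\big(M_k(\hat Z_k)-H_k\big)\ge0. \tag{16}$$
We claim that $E_k\le2(K+1)\nu$ for all $k$.

For the proximal method, (14) gives $E_1=0$. By (14)–(16), $(1+\tau_k/K)E_k\le E_{k-1}+2\nu\tau_k$. The claim follows by induction.

For the gradient method, $M_k(Z_{k-1})=M_{k-1}(Z_{k-1})$. So (14) and (16) give $K\Delta_k\ge\tau_k(E_{k-1}-\Delta_k)$, and (15) yields
$$E_k\le\Big(1-\frac{\tau_k}{K+1}\Big)E_{k-1}+2\nu\tau_k .$$
It remains to bound $E_1$. Let $Y_s=(1-s)Z_0+sZ_1\in\Gamma$ and $g(s)=\alpha_1D_f(Y_s,Z_0)$. By (14), $E_1\le g(1)$. Quasi-symmetry gives $sg'(s)\le(K+1)g(s)$, so $g(1)\le s^{-(K+1)}g(s)$. By (9), $\frac d{ds}h(Y_s)\le\nu/(1-s)$, and hence (13) gives $g(s)\le h(Y_s)\le-\nu\log(1-s)$. For $s=(K+1)/(K+2)$ we obtain
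$$E_1\le\mathrm e\,\nu\log(K+2)\le(K+2)\nu.$$
The claim follows by induction.

Finally, let $t_k\ge2t_1$, and let $j$ be the last index with $t_j\le t_k/2$. Then $t_j\ge t_k/4$. Summing (15) from $j+1$ to $k$ gives
$$\tfrac12t_k\,(f(Z_k)-f^*)\le2(K+1)\nu+\nu\log4,$$
which implies the error bound. Lemma 3.3 applies with $c=4K+7$, because $c-1-\log c\ge c/2-1\ge2(K+1)$. □

## 4. SHARPNESS AND NECESSITY OF QUASI-SYMMETRY

### 4.1. A model problem

We represent a variable $x_i\in[0,2]$ by the block $\operatorname{Diag}(x_i,2-x_i)$, and add constant diagonal entries equal to $1$ when needed. In this way the cube $[0,2]^k$ is a feasible set of any order $n\ge2k$. Its analytic center is $(1,\dots,1)$, and the barrier is $\sum_i\psi(x_i)$ with $\psi(s)=-\log s-\log(2-s)$. Since $\psi''(s)\ge s^{-2}$,
$$\operatorname{dist}(x,z)^2\ge\sum_i\log^2(x_i/z_i). \tag{17}$$
With $\theta(s)=-\psi'(s)=1/s-1/(2-s)$, the Cauchy equations for an objective $g$ are $\frac d{dt}\theta(z_i)=\partial_ig(z)$.

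Our lower bounds all come from the function
$$\varphi(x)=\frac{x_1^2}{8-x_2},$$
which is convex for $x_2<8$. We consider it on $Q=[0,2]^2$.

**Lemma 4.1.** Let $T\ge1$ and $\delta\ge0$. Let $g$ be convex and $C^2$ near $Q$, and suppose that both partial derivatives of $g-\varphi+\delta x_2$ are bounded on $Q$ by $1/T$ in absolute value. Let $z$ be the Cauchy trajectory of $g$ issued from $(1,1)$.

(i) For $t\le T$, we have $1/z_2(t)\ge\frac1{320}\log(1+t)-1-\delta t$.

(ii) Let $\Lambda=\frac1{1000}\log T$ and $\delta=\Lambda/T$, with $T$ larger than a suitable absolute constant. Then every minimizer of $g$ on $Q$ has $x_2\ge3/2$, and for $T/2\le t\le T$,
$$z_2(t)\le\frac1{2\Lambda},\qquad g(z(t))-\min_Qg\ge\frac\Lambda T .$$

*Proof.* (i) The function $u=\theta(z_1)-t/T$ satisfies $u(0)=0$ and $u'\le z_1/3$. When $u>0$, we have $z_1\le1/\theta(z_1)\le1/u$, so $(u^2)'\le2/3$. Hence $\theta(z_1)\le1+\sqrt t$ on $[0,T]$.

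Since $1/s\le1+\theta(s)$ for $s\le1$, it follows that $1/z_1\le2+\sqrt t$. Thus $z_1^2\ge1/(5(1+t))$, and
$$\frac d{dt}\theta(z_2)\ge\frac{z_1^2}{64}-\frac1T-\delta\ge\frac1{320(1+t)}-\frac1T-\delta .$$
Integrate, and use $1/z_2\ge\theta(z_2)$.

(ii) The bound on $z_2$ follows from (i), because $1/320>3/1000$. Since $\varphi\ge0=\varphi(0,2)$, every $x\in Q$ satisfies
$$g(x)-g(0,2)\ge\big(\Lambda(2-x_2)-4\big)/T .$$
When $\Lambda\ge8$, this gives the other two assertions. □

**Remark 4.2.** Hypothesis (Q$_K$) cannot be dropped, even for a single problem. Take $g=\varphi$ and $\delta=0$. Then $z_2(t)=O(1/\log t)$. On the other hand, (11) with the minimizer $(0,2)$ shows that $x_2\ge1/2$ on the whole central path. The distance from $z(t)$ to that path is therefore at least $\log\log t-O(1)$.

This objective fits the setting of Section 2.2. Let $\chi$ be a smooth cutoff equal to $1$ for $|x|\le4$ and to $0$ for $|x|\ge5$. For large $C$, the function $\chi\varphi+C(|x|^2-9)_+^3$ is convex and $C^2$ on $\mathbb R^2$, and equals $\varphi$ on $Q$.

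Along any line, the second derivative of $\varphi$ is a constant multiple of $(8-x_2)^{-3}$. So $\varphi$ is quasi-symmetric on $Q$ itself. It is thus essential that (Q$_K$) may involve infeasible points.

### 4.2. Sharpness of the bounds

**Theorem 4.3.** There are absolute constants $\gamma>0$ and $m_0$ with the following property. For all integers $n\ge4$ and $m\ge m_0$, there are a time $T$ and a centered problem of order $n$, whose objective $f$ is a convex polynomial of degree $2m$ with $K(f)\le m/\gamma$, such that
$$f(Z(T))-f^*\ge\gamma\,mn/T$$
and, for every $s>0$,
$$D_\Psi(X_s,Z(T))\ge\gamma\,mn,\qquad\operatorname{dist}(X_s,Z(T))\ge\gamma\sqrt n\,\log m .$$

*Proof.* On $\mathbb R^2$, put
$$\varphi_m=\sum_{j=0}^{m-1}\frac{x_1^2x_2^j}{8^{j+1}},\qquad\omega_m=\Big(\frac{|x|^2}9\Big)^m+\Big(\frac23\Big)^m|x|^2,\qquad g_m=\varphi_m+\omega_m .$$
Let $B$ be the closed disk of radius $4$ about the origin. On $B$,
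$$\|\nabla^2(\varphi_m-\varphi)\|=O(m^22^{-m}),\qquad\nabla^2\omega_m\succeq2(2/3)^mI.$$
Outside $B$,
$$\|\nabla^2\varphi_m\|=O\big((|x|/4)^{m-1}\big),\qquad\nabla^2\omega_m\succeq\tfrac{2m}9\,(16/9)^{m-1}(|x|/4)^{m-1}I .$$
All implied constants are absolute. So, for large $m$, the matrix $\nabla^2g_m$ lies between $\frac12$ and $\frac32$ times $\nabla^2\omega_m+1_B\nabla^2\varphi$. In particular, $g_m$ is convex.

We next show that $K(g_m)=O(m)$. Fix a segment parametrized by $[0,1]$. Let $\varrho_1$ and $\varrho_2$ be the densities induced on it by $\nabla^2\omega_m$ and $1_B\nabla^2\varphi$. By Proposition 2.2,
$$\int s\varrho_1\ge\frac1{4m+1}\int\varrho_1.$$
Let $J$ be the interval of parameters that correspond to points of $B$. By Remark 4.2, $\varrho_2$ varies on $J$ by a factor of at most $27$. There are two cases.

- If $|J|\ge1/2$, then $\int s\varrho_2\ge\frac1{108}\int\varrho_2$.
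- If $|J|<1/2$, then $\int\varrho_2\le\int\varrho_1$. Indeed, for large $m$ the least eigenvalue of $\nabla^2\omega_m$ outside $B$ exceeds $\max_B\|\nabla^2\varphi\|$.

In both cases, (5) holds for $g_m$ with $K=O(m)$.

On $Q$ we have $|x|^2\le8$, so $|\nabla(g_m-\varphi)|\le(9/10)^m$ for large $m$. Lemma 4.1(ii) therefore applies with $T=(10/9)^m$ and $g=g_m-(\Lambda/T)x_2$. Here $\Lambda$ is a fixed positive multiple of $m$.

Apply (11) in order $4$, with $Y$ a minimizer. It shows that $x_2\ge1/4$ at every point $x$ of the central path. Hence $x_2/z_2(T)\ge\Lambda/2$.

Finally, take the product of $\lfloor n/4\rfloor$ copies of this problem, with the sum of their objectives. The central path and the Cauchy trajectory both split into their factors. The three bounds follow from Lemma 4.1(ii), the formula $D_\Psi=\sum_i(\lambda_i-1-\log\lambda_i)$ and (17). □

Thus, for $n\ge4$ and large $K$, the orders $Kn$, $Kn/t$ and $\sqrt n\log K$ in Theorem 3.4 are optimal. For $n\ge4$ and convex polynomials of large degree $d$, the worst-case distance has exact order $\sqrt n\log d$. The worst-case value of $t(f(Z(t))-f^*)$ for these polynomials lies between constant multiples of $dn$ and $d^2n$. We do not determine its exact order.

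### 4.3. The objectives whose trajectories follow the central path

Let $\mathcal G$ be a nonempty family of convex $C^2$ functions, each defined on some Euclidean space. An objective is *generated by* $\mathcal G$ if it is the sum of an affine function and finitely many terms $w_j\,g_j(\mathcal B_jX)$, with $w_j\ge0$, $g_j\in\mathcal G$ and $\mathcal B_j$ affine.

**Theorem 4.4.** Fix $n\ge6$, and consider all centered problems of order $n$ whose objective is generated by $\mathcal G$. The following statements are equivalent.

(a) $\sup_{g\in\mathcal G}K(g)<\infty$.

(b) $\operatorname{dist}(X_t,Z(t))$ is bounded, uniformly over these problems and over $t>0$.

(c) $\inf_{s>0}\operatorname{dist}(X_s,Z(t))$ is bounded, uniformly over these problems and over $t>0$.

(d) $t\,(f(Z(t))-f^*)$ is bounded, uniformly over these problems and over $t>0$.

*Proof.* By Propositions 2.2(i) and 2.3(i) and Theorem 3.4, (a) implies (b) and (d). Clearly (b) implies (c). We assume that (a) fails and disprove (c) and (d). The plan is to build from $\mathcal G$ a penalty for the epigraph of the model objective, and then to show that the penalized trajectory follows the model trajectory.

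*Step 1: a reference curve.* Fix a large $T$, and let $\Lambda$ and $\delta\le1/10$ be as in Lemma 4.1(ii). Put $g=\varphi-\delta x_2$ and $\tilde g=1+g-g(1,1)$. On $Q$ we have $3/4\le\tilde g<2$ and $|\nabla g|^2\le1/2$. Define the compact convex set
$$\mathcal C=\{x\in[0,2]^3:x_3\ge\tilde g(x_1,x_2)\}.$$

Let $\zeta$ be the Cauchy trajectory of $g$ on $Q$ issued from $(1,1)$, and let $r=\tilde g\circ\zeta$. Then $3/4\le r\le1$, so $\psi''(r)\le3$. Since $\psi''\ge2$ everywhere, we also have $-1/4\le r'\le0$. Define a time change by
$$\sigma(0)=0,\qquad\sigma'=\frac1{1-\psi''(r(\sigma))\,r'(\sigma)}\in[\tfrac12,1].$$
Put $\bar z=(\zeta(\sigma),r(\sigma))\in\mathcal C$, and let $\mathbf e_3$ be the third coordinate vector. Direct substitution gives
$$\nabla^2\Psi(\bar z)\,\bar z'=-\mathbf e_3-\xi,\qquad\xi=\sigma'\,\big(\nabla g(\zeta(\sigma)),-1\big). \tag{18}$$
The vector $\xi$ is an outward normal to $\mathcal C$ at $\bar z$, and $|\xi|\le2$. Since $T/2\le\sigma(T)\le T$, Lemma 4.1 gives
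$$\bar z_2(T)\le\frac1{2\Lambda},\qquad\bar z_3(T)-\min_{\mathcal C}x_3\ge\frac\Lambda T. \tag{19}$$

*Step 2: a penalty generated by $\mathcal G$.* Let $\eta>0$. Since (a) fails, there are $\phi\in\mathcal G$ and points $Y,Y'$ with $D_\phi(Y,Y')>\eta^{-3}D_\phi(Y',Y)$. By (4), both Bregman distances are positive. Put
$$\ell(s)=\eta\,\frac{D_\phi(Y+s(Y'-Y),Y)}{D_\phi(Y',Y)} .$$
This function is convex and nonnegative, with $\ell(0)=0$, $\ell(1)=\eta$ and $\ell'(1)\ge\eta^{-2}$. Hence $\ell\le\eta$ on $[0,1]$ and $\ell\ge1/\eta$ on $[1+\eta,\infty)$.

For $0<\varepsilon<1/2$, let $\mathcal C_\varepsilon$ be the set of points of the cube at Euclidean distance at least $\varepsilon$ from $\mathcal C$. By separation and compactness, there are affine functions $a_1,\dots,a_N$ that map $\mathcal C$ into $[0,1]$ and satisfy $\max_ja_j>1$ on $\mathcal C_\varepsilon$. For small enough $\eta$, the function $P_\varepsilon=\sum_j\ell\circ a_j$ satisfies
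$$P_\varepsilon\ge0,\qquad P_\varepsilon\le\varepsilon\ \text{ on }\mathcal C,\qquad P_\varepsilon\ge1/\varepsilon\ \text{ on }\mathcal C_\varepsilon .$$
The objective $f_\varepsilon=x_3+P_\varepsilon$ is generated by $\mathcal G$.

*Step 3: convergence to the reference curve.* Let $z^\varepsilon$ be the Cauchy trajectory of $f_\varepsilon$ on the cube, issued from $(1,1,1)\in\mathcal C$. Along it we have $0\le f_\varepsilon\le1+\varepsilon<1/\varepsilon$. So it stays within Euclidean distance $\varepsilon$ of $\mathcal C$, and $\int_0^\infty|(z^\varepsilon)'|^2\le1$.

Put $v=z^\varepsilon-\bar z$. Convexity of $f_\varepsilon$ and normality of $\xi$ give
$$\langle\nabla f_\varepsilon(z^\varepsilon),v\rangle\ge f_\varepsilon(z^\varepsilon)-f_\varepsilon(\bar z)\ge v_3-\varepsilon,\qquad\langle\xi,v\rangle\le2\varepsilon .$$
By (18),
$$\big\langle\nabla^2\Psi(z^\varepsilon)(z^\varepsilon)'-\nabla^2\Psi(\bar z)\bar z',\,v\big\rangle\le3\varepsilon .$$
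Fix a compact convex neighborhood of $\bar z([0,T])$ in the open cube. While $z^\varepsilon$ remains in it, the function $u=\langle\nabla^2\Psi(z^\varepsilon)v,v\rangle\ge2|v|^2$ satisfies
$$u'\le6\varepsilon+C\,\big(1+|(z^\varepsilon)'|\big)\,u,\qquad u(0)=0,$$
with $C$ independent of $\varepsilon$. Gronwall's inequality gives $u=O(\varepsilon)$. So, for small $\varepsilon$, the trajectory does not leave the neighborhood before time $T$, and $z^\varepsilon(T)\to\bar z(T)$ as $\varepsilon\to0$.

*Step 4: conclusion.* We have $f_\varepsilon\ge x_3$ and $\min f_\varepsilon\le\min_{\mathcal C}x_3+\varepsilon$, where $\min f_\varepsilon$ is taken over the cube. By (19), for small $\varepsilon$,
$$z_2^\varepsilon(T)\le1/\Lambda,\qquad T\big(f_\varepsilon(z^\varepsilon(T))-\min f_\varepsilon\big)\ge\Lambda/2 .$$
As $\varepsilon\to0$, the minimizers of $f_\varepsilon$ accumulate only at minimizers of $x_3$ on $\mathcal C$. By Lemma 4.1(ii), they eventually have $x_2\ge1$. By (11), every point of the central path of $f_\varepsilon$ then has $x_2\ge1/n$. By (17), the distance from $z^\varepsilon(T)$ to that path is at least $\log(\Lambda/n)$.

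Since $\Lambda\to\infty$ as $T\to\infty$, both (c) and (d) fail. □

**Example 4.5.** Let $\mathcal F=\{X\succeq0:\operatorname{tr}X=1\}$ and $Z^0=I/n$. The Cauchy equation is that of [12, Example 4.6]:
$$Z'=-Z\nabla f(Z)Z+\frac{\operatorname{tr}(Z^2\nabla f(Z))}{\operatorname{tr}(Z^2)}\,Z^2 .$$
If $f$ is any convex quadratic, Theorem 3.4 applies with $K=1$. For all $t>0$,
$$D_\Psi(X_t,Z(t))\le n,\qquad\operatorname{dist}(X_t,Z(t))\le6.3\sqrt n,\qquad f(Z(t))-f^*\le3.15\,n/t .$$
These bounds do not depend on the coefficients of $f$, and they require neither uniqueness of the solution nor strict complementarity.

**Example 4.6.** Let $\ell$ be a convex $C^2$ function on $\mathbb R$. Consider the centered problems of a fixed order $n\ge6$ with objectives
$$f(X)=\langle C,X\rangle+\sum_jw_j\,\ell(\langle B_j,X\rangle-\beta_j),\qquad w_j\ge0.$$
By Theorem 4.4 and Proposition 2.2(iv), their Cauchy trajectories stay uniformly close to their central paths if and only if $\ell''(s)\,ds$ is doubling. This holds for every convex polynomial $\ell$ and for $\ell(s)=|s|^r$ with $r\ge2$.

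It fails for $e^s$, $\log(1+e^s)$ and $\sqrt{1+s^2}$. Indeed, by the proof of Proposition 2.3(i), a quasi-symmetric function on $\mathbb R$ is either affine or superlinear in both directions. These three losses are analytic, so each individual problem has a bounded distance by Corollary 3.5, but no bound holds uniformly in the data.
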